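# Constant-Time Approximations for Sums of Distances in Fixed Dimension, with Applications to Clustering and the Fermat-Weber Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that $n$ positively weighted points in $\mathbb{R}^d$ ($d$ constant) can be summarized by $O(\epsilon^{-d/(d+1)})$ bits and $d+2$ real numbers, from which the sum of distances to any query point is obtained with relative error at most $\epsilon$ in $O(1)$ worst-case time. The summary is built deterministically in $O(n+\epsilon^{-d/(d+1)})$ time. The hidden constants depend on $d$ alone, and the model is the real RAM with a floor function for numbers of polynomial magnitude. For $n\ge\epsilon^{-d/(d+1)}$ the preprocessing time is linear, and we prove that $\Omega(\epsilon^{-d/(d+1)})$ bits are necessary. As consequences, we obtain deterministic $(1+\epsilon)$-approximation algorithms for the Fermat-Weber and medoid problems that take $O(n)$ time for every $\epsilon\ge n^{-1-1/d}$.

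## 1 Introduction

Consider a multiset $S=\{p_1,\ldots,p_n\}$ of points in $\mathbb{R}^d$, where $d\ge1$ is fixed, together with weights $a_1,\ldots,a_n>0$. The cost of serving $S$ from a point $q$ is

$$\mathrm{w}(q)=\sum_{i=1}^n a_i\,|q-p_i|, \tag{1}$$

where $|\cdot|$ is the Euclidean norm. Given $0<\epsilon\le1/2$, we wish to preprocess $S$ so that, for any $q$, we can quickly report a value $\mathrm{w}_\epsilon(q)$ with

$$(1-\epsilon)\mathrm{w}(q)\le \mathrm{w}_\epsilon(q)\le(1+\epsilon)\mathrm{w}(q). \tag{2}$$

Bose, Maheshwari and Morin [7] gave two solutions, one using range trees and one using quadtrees. The latter takes $O(\epsilon^{-d}n\log n)$ time to build and $O(\epsilon^{-d}\log n)$ time to query. They applied their results to the *Fermat-Weber problem* of minimizing (1), which cannot in general be solved by radicals [4]. For constant $\epsilon$, their approximation algorithm takes $O(n\log n)$ deterministic time or $O(n)$ randomized time.

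Later work removed $n$ from the space bound by means of *coresets*, which are small weighted sets with nearly the same cost function [13]. Huang et al. [14] found coresets of size $\tilde O(\epsilon^{-1/2})$ on the line, where the tilde hides powers of $\log(1/\epsilon)$. On the line, a lower bound of $\Omega(\epsilon^{-1/2})$ bits follows from the work of Li, Lin and Woodruff [15] on subspace sketches.

The result closest to ours is due to Afshani and Schwiegelshohn [1], who showed that the optimal coreset size in $\mathbb{R}^d$ is $\tilde\Theta(\epsilon^{-d/(d+1)})$. A query to a coreset reads all of it. Expansions of the fast multipole type [8,12] can be built on top of a coreset to make queries polylogarithmic in $1/\epsilon$. This is the best combination we know how to derive from earlier work, and it loses logarithmic factors in both space and query time.

In this paper we remove both losses (Theorem 9).

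| Method | Space | Query time |
|---|---|---|
| Quadtree [7, Theorem 8] | $O(\epsilon^{-d}n)$ words | $O(\epsilon^{-d}\log n)$ |
| Coreset [1] | $\tilde O(\epsilon^{-d/(d+1)})$ words | $\tilde O(\epsilon^{-d/(d+1)})$ |
| Coreset with multipole expansions | $\tilde O(\epsilon^{-d/(d+1)})$ words | $\log^{O(1)}(1/\epsilon)$ |
| Theorem 9 | $O(\epsilon^{-d/(d+1)})$ **bits** and $d+2$ reals | $O(1)$ |

Our structure is built deterministically in $O(n+\epsilon^{-d/(d+1)})$ time, with no assumption on the spread of the points or the weights. When $n\ge\epsilon^{-d/(d+1)}$, no structure, even a randomized one, uses asymptotically fewer bits. Our queries use the floor function. Without it they take $O(\log(1/\epsilon))$ time, and in the same range of $n$ this is optimal for algebraic computation trees (Theorem 10).

For the Fermat-Weber problem we obtain a deterministic running time of $O(n+\epsilon^{-d/(d+1)})$. This is linear for all $\epsilon\ge n^{-1-1/d}$, with a constant that does not depend on $\epsilon$. Earlier bounds in fixed dimension include, up to logarithmic factors, $n\log(1/\epsilon)$ by the ellipsoid method [9] and $n+\epsilon^{-O(1)}$ by coresets [13]. Cohen et al. [11] give randomized algorithms with running times $O(nd\log^3(1/\epsilon))$ and $O(d/\epsilon^2)$ in any dimension. Their sampling algorithm remains faster than ours when $\epsilon$ is large, and the methods with logarithmic dependence on $1/\epsilon$ remain faster when $\epsilon$ is far below $n^{-1-1/d}$. Our bound also holds for the medoid problem, and it extends to non-convex feasible regions.

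Several of our tools are classical:

- Recursion on pairs of cells comes from $n$-body algorithms [8,12]. Varying the accuracy with the level to avoid logarithmic factors appears in the work of Sauter [16].
- Adaptive piecewise polynomial approximation, and its encoding in few bits, are due to Birman and Solomyak [6]; see also [10].
- Tries with adaptive fan-out [2] and tabulation of small subproblems [3] are standard.

Our contribution is a way to compute such an approximation of $\mathrm{w}$ in constant time per piece, and to store it in a constant number of bits per piece while keeping constant-time access.

Section 2 sets up the model and the basic data structures. Section 3 computes a piecewise polynomial approximation of $\mathrm{w}$, and Section 4 compresses it into the final structure. Lower bounds appear in Section 5, applications in Section 6, and open questions in Section 7.

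## 2 Data Structures

We work on a real RAM with square roots. The floor function is applied only to numbers of magnitude $(n/\epsilon)^{O(1)}$. All implicit constants depend only on $d$, and logarithms are in base 2.

Let $L$ be a multiple of 4 that exceeds a sufficiently large constant $L_0=L_0(d)$. In Section 4.4 we will take $L=\Theta(\log(1/\epsilon))$. Put

$$\theta=\frac d{d+1},\qquad \delta=2^{-(d+1)L},\qquad N=2^{dL}=\delta^{-\theta},\qquad k=4d+4 .$$

From now on, a *word* is an integer of $O(L)$ bits. Until Section 4.4, we assume that $S$ and all queries lie in $U=[0,1)^d$ and that $\sum_i a_i\le1$. The goal in this setting is additive error $O(\delta)$. We write $\mu(X)$ for the total weight of the points in $X$.

A *cell of level $j$* is one of the $2^{dj}$ half-open dyadic cubes of side $2^{-j}$ that partition $U$. A cell $Q$ has side $s_Q$, center $c_Q$ and $2^d$ children. For two cells of the same level, define the positive integer

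$$\rho(Q,B)=1+\|c_Q-c_B\|_\infty/s_Q .$$

For a fixed cell, at most $(2r)^d$ cells have $\rho\le r$, and $O(r^{d-1})$ cells have $\rho=r$. The *neighbors* of $Q$ are the at most $3^d$ cells with $\rho\le2$, including $Q$ itself. Their union is denoted by $Q^+$.

By a *polynomial* we always mean one of total degree less than $k$. A polynomial on $Q$ is represented by its $O(1)$ coefficients in the *local coordinates* that identify $Q$ with $U$. Let $\|\phi\|_Q=\sup_{x\in Q}|\phi(x)|$. We need three facts.

- **(F1)** The largest absolute value of a coefficient of a polynomial $P$ on $Q$ is $\Theta(\|P\|_Q)$, because all norms on a finite-dimensional space are equivalent.
- **(F2)** The orthogonal projection $\Pi_Q$ of $L^2(Q)$ onto the polynomials satisfies $\|\Pi_Q\phi\|_Q=O(\|\phi\|_Q)$. Indeed, $\Pi_Q$ does not increase the root mean square, which on polynomials is equivalent to $\|\cdot\|_Q$.
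- **(F3)** The partial derivatives of order $k$ of $z\mapsto|z|$ are $O(|z|^{1-k})$, by homogeneity.

The *moments* of a cell $B$ are the sums $\sum_{p_i\in B}a_ip_i^\alpha$ over all multi-indices with $|\alpha|<k$. They include $\mu(B)$. We keep the moments in a quadtree that initially consists of the root $U$ and grows on demand. To *expand* a cell of this tree is to create its children, with their moments, unless they already exist.

**Lemma 1** *Suppose that only cells of level less than $J=(2d+1)L$ are expanded, and that $O(N2^{-|j-L|/6})$ distinct cells of each level $j$ are expanded. Then the quadtree can be maintained in $O(n+N)$ total time, plus $O(1)$ time per request.*

*Proof.* Tabulate the rank of each of the $N$ cells of level $L$ in depth-first order. For each point, compute the integer coordinates of its cell of level $J$, and cut each coordinate into $2d+1$ digits of $L$ bits. The $d$ digits in a given position name a cell of level $L$, so each point yields a sequence of $2d+1$ ranks. Radix sort the points by these sequences in $O(n+N)$ time. The points of any cell of level at most $J$ are now consecutive. Compute the prefix sums of $a_ip_i^\alpha$ in this order.

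A cell $B$ with $n_B$ points is expanded by $O(1)$ binary searches and subtractions of prefix sums. This takes $O(1+\log(1+n_B))=O(1+\sqrt{n_B})$ time. By the Cauchy-Schwarz inequality, expanding $M_j$ cells of level $j$ takes $O(M_j+\sqrt{nM_j})$ time. Summing the geometric series over $j$ gives $O(N+\sqrt{nN})=O(n+N)$. □

## 3 A Piecewise Polynomial Approximation

Our first step is a function $g$ with $O(N)$ polynomial pieces that is within $O(\delta)$ of $\mathrm{w}$ throughout $U$.

### 3.1 Distances Between Two Cells

**Lemma 2** *Let $Q$ and $B$ be cells of side $s$, and let $\rho=\rho(Q,B)$. In $O(1)$ time one can find a polynomial $\Phi_{Q,B}(x,y)$ that differs from $|x-y|$ by $O(s\rho^{1-k})$ on $Q\times B$.*

*Proof.* If $\rho\le2$, take $\Phi_{Q,B}=0$. Otherwise, take the Taylor polynomial of $|z|$ at $z_0=c_Q-c_B$, and substitute $z=x-y$. Since $\|z-z_0\|_\infty\le s$, every point between $z_0$ and $z$ has norm at least $(\rho-2)s\ge\rho s/3$. By (F3), the remainder is $O(s^k(\rho s)^{1-k})$. □

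### 3.2 Fast Construction of $g$

We give level $j$ the error budget

$$\delta_j=2^{-|j-L|/2}\delta,$$

so that $\sum_j\delta_j=O(\delta)$. We then call the following procedure on the pair $(U,U)$. Every cell $Q$ that occurs as a first argument carries a polynomial $P_Q$, which is initially zero.

Interact$(Q,B)$, where $Q$ and $B$ have level $j$

1. **if** $2^{-j}\mu(B)\le\delta_j\,\rho(Q,B)^{3d}$ **then**
2. &emsp; $P_Q\leftarrow P_Q+\sum_{p_i\in B}a_i\,\Phi_{Q,B}(\cdot,p_i)$
3. **else**
4. &emsp; expand $B$
5. &emsp; **for** each child $Q'$ of $Q$ and each child $B'$ of $B$ **do** Interact$(Q',B')$

Line 2 takes constant time, given the moments of $B$. The first arguments of the calls form a quadtree $T_g$. Define $g(q)$ to be the sum of $P_Q(q)$ over the nodes $Q$ of $T_g$ that contain $q$.

**Lemma 3** *The tree $T_g$ has $O(N)$ nodes, and $\|g-\mathrm{w}\|_U=O(\delta)$. On each leaf of $T_g$ the function $g$ is a polynomial, and all these polynomials can be computed in $O(n+N)$ time.*

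*Proof.* Call a pair *split* if it reaches line 4. We count the split pairs of level $j$. Let $t=|j-L|$ and $y_B=2^{-j}\mu(B)/\delta_j$. A split pair satisfies $\rho^{3d}<y_B$. Hence $B$ is the second member of no split pair if $y_B\le1$, and of at most $2^dy_B^{1/3}$ split pairs otherwise. Since $2^{-L}/\delta=N$, we have

$$\sum_B y_B\le N2^{L-j+t/2}.$$

If $j\ge L$, this sum is at most $N2^{-t/2}$. There are then at most $2^dN2^{-t/2}$ split pairs, and there are none when $j\ge J$. If $j<L$, there are $N2^{-dt}$ cells of level $j$, and Hölder's inequality gives

$$\sum_B y_B^{1/3}\le\bigl(N2^{-dt}\bigr)^{2/3}\bigl(N2^{3t/2}\bigr)^{1/3}\le N2^{-t/6}.$$

Thus level $j$ has $O(N2^{-|j-L|/6})$ split pairs. It follows that there are $O(N)$ calls and that Lemma 1 applies. One top-down pass, adding the polynomial of each node to those of its children, produces $g$ on the leaves.

To bound the error, fix $q\in U$ and consider the pairs $(Q,B)$ with $q\in Q$ that reach line 2. Their second members partition $U$. By Lemma 2 and the test in line 1, such a pair of level $j$ contributes an error of

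$$O\bigl(\mu(B)2^{-j}\rho^{1-k}\bigr)=O\bigl(\delta_j\rho^{3d+1-k}\bigr)=O\bigl(\delta_j\rho^{-d-3}\bigr).$$

Only one cell of level $j$ contains $q$. Therefore level $j$ contributes $O(\delta_j\sum_{r\ge1}r^{d-1}r^{-d-3})=O(\delta_j)$, and the total error is $O(\delta)$. □

## 4 A Table Based Data Structure

With rounded coefficients, $T_g$ occupies $O(NL)$ bits and can be searched in $O(L)$ time. We now save a factor of $L$ in both bounds. We will partition $U$ into $O(N/L)$ blocks. On each block, we approximate $\mathrm{w}$ by one polynomial plus a correction. There will be so few different corrections that all of them fit in a small table.

### 4.1 The Load of a Cell

The *load* of a cell $Q$ is

$$\lambda(Q)=\sum_{A\supseteq Q}(s_Q/s_A)^k\,s_A\,\mu(A^+),$$

where $A$ runs over $Q$ and its ancestors. Equivalently, $\lambda(U)=\mu(U)\le1$, and for all other cells

$$\lambda(Q)=s_Q\,\mu(Q^+)+2^{-k}\lambda(\mathrm{parent}(Q)). \tag{3}$$

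**Lemma 4** *Let $Q$ be a cell, and let $C_0=2\cdot3^d$.*

*(a) Some polynomial $P$ satisfies $\|P-\mathrm{w}\|_Q=O(\lambda(Q))$.*

*(b) The loads of the descendants $t$ levels below $Q$ sum to at most $C_02^{-t}\lambda(Q)$.*

*Proof.* (a) For a point $p_i$, let $A\supseteq Q$ be the smallest cell with $p_i\in A^+$. If $A=Q$, approximate $|x-p_i|$ by zero. Otherwise $p_i$ is not in a neighbor of the child of $A$ containing $Q$, so its distance from $Q$ is at least $s_A/2$. In this case use the Taylor polynomial of $|x-p_i|$ at $c_Q$, and apply (F3). In both cases the error on $Q$ is $O((s_Q/s_A)^ks_A)$. Multiply by $a_i$ and sum over $i$.

(b) Denote the sum by $\Lambda_t$. Every descendant $Q'$ satisfies $Q'^+\subseteq Q^+$, and a point lies in $Q'^+$ for at most $3^d$ cells $Q'$ of any one level. By (3), for $t\ge1$,

$$\Lambda_t\le3^d2^{-t}s_Q\mu(Q^+)+2^{d-k}\Lambda_{t-1}\le3^d2^{-t}\lambda(Q)+\Lambda_{t-1}/4.$$

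The claim follows by induction from $\Lambda_0=\lambda(Q)$. □

For $\tau>0$, let $T(Q,\tau)$ be the tree obtained by starting from $Q$ and subdividing every node whose load exceeds $\tau$.

**Lemma 5** *Suppose that $\lambda(Q)\le m\tau$, where $m\ge1$. Then $T(Q,\tau)$ has height at most $\lceil\log(C_0m)\rceil$, and*

$$\sum_{A\text{ internal in }T(Q,\tau)}\bigl(1+\log(\lambda(A)/\tau)\bigr)=O(m^\theta).$$

*In particular, the tree has $O(m^\theta)$ nodes.*

*Proof.* The height bound is immediate from Lemma 4(b). Fix $i\ge0$, and put $x=C_0m/2^i$. We count the cells in $Q$ whose load exceeds $2^i\tau$. By Lemma 4(b), there are none if $x\le1$. Otherwise at most $\min\{2^{dt},2^{-t}x\}$ of them lie $t$ levels below $Q$. Cutting the sum over $t$ at $(\log x)/(d+1)$ shows that there are at most $4x^\theta$ in all.

An internal node $A$ is counted for exactly $\lceil\log(\lambda(A)/\tau)\rceil\ge1$ values of $i$. The sum in the lemma is therefore at most $2\sum_{i\ge0}4(C_0m/2^i)^\theta=O(m^\theta)$. □

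### 4.2 Blocks and Point Location

Let $h$ be an integer with $0\le h\le L$, to be chosen in Section 4.3. Put

$$\Delta=2^{(d+1)h}\delta,\qquad M=N/2^{dh}.$$

The *blocks* are the leaves of the trees $T(Q,\Delta)$, where $Q$ ranges over the $M$ cells of level $L-h$. The blocks partition $U$, and each has load at most $\Delta$.

**Lemma 6** *There are $O(M)$ blocks. Given the trees $T(Q,\Delta)$ and their loads, one can build in $O(M)$ time an index of $O(M)$ words that finds the block containing any point of $U$ in $O(1)$ time.*

*Proof.* For a cell $Q$ of level $L-h$, put $m_Q=\max\{1,\lambda(Q)/\Delta\}$. Lemma 4(b), applied to $U$, gives

$$\sum_Q m_Q\le M+C_02^{-(L-h)}/\Delta=(1+C_0)M.$$

By Lemma 5, there are $O(M)$ blocks. An array of $M$ entries takes a query to its cell $Q$, so it suffices to index $T(Q,\Delta)$ with $O(m_Q)$ words.

Let $H=\lceil\log(C_0m_Q)\rceil$ and $b=\lceil H/(d(d+1))\rceil$. For each internal node whose depth in $T(Q,\Delta)$ is a multiple of $b$, make an array with one entry for each cell $b$ levels below that node. If this cell lies in a block, its entry points to the block. Otherwise the cell is an internal node, and its entry points to the array of that node.

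There are $O(m_Q^\theta)$ arrays, each of length $2^{db}=O(m_Q^{1/(d+1)})$. Their total size is $O(m_Q)$, and recursive descent fills them in time proportional to their size. With each array we store $2^b$ and the reciprocal of the side of its node. The entry for a query is then found with $O(1)$ floor operations. A search visits at most $\lceil H/b\rceil\le d(d+1)$ of these arrays. □

### 4.3 Encoding the Corrections

Let $T$ be the quadtree that is complete down to level $L-h$, continues with the trees $T(Q,\Delta)$, and then continues with $T(B,\delta)$ below each block $B$.

We first show that $T$ can be built quickly. At a level $j\le L$ it has at most $N2^{-d(L-j)}$ nodes. Its internal nodes at a level $j\ge L$ have load greater than $\delta$. By Lemma 4(b), there are at most $C_02^{-j}/\delta=C_0N2^{L-j}$ of these, and for $L\ge L_0$ there are none when $j\ge J$. Hence $T$ has $O(N)$ nodes.

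We construct $T$ from the top down, computing loads by (3). Each node keeps pointers to its neighbors in the quadtree of moments. When a node is subdivided, we expand its neighbors, and the resulting cells include all neighbors of its children. By Lemma 1, this takes $O(n+N)$ time.

Next we compute $g_Q=\Pi_Qg$ for every node $Q$ of $T$. The union of the trees $T$ and $T_g$ has $O(N)$ nodes, and $g$ is a polynomial on each of its leaves. One bottom-up pass therefore yields all the integrals $\int_Qg(x)x^\alpha\,dx$ with $|\alpha|<k$. These determine each $g_Q$ in constant time. If $P$ is the polynomial of Lemma 4(a), then (F2) and Lemma 3 give

$$\|g_Q-\mathrm{w}\|_Q\le\|\Pi_Q(g-P)\|_Q+\|P-\mathrm{w}\|_Q=O(\delta+\lambda(Q)). \tag{4}$$

Now fix a block $B$. For each node $Q$ of $T(B,\delta)$, write $(g_Q-g_B)/\delta$ in the local coordinates of $Q$, and round its coefficients down. Call the resulting integer polynomial $z_Q$. Then $z_B=0$, and by (4),

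$$\|g_B+\delta z_Q-\mathrm{w}\|_Q=O(\delta+\lambda(Q)). \tag{5}$$

On a leaf of $T(B,\delta)$, the right side is $O(\delta)$. Since $\mathrm{w}$ and all loads are $O(1)$, the coefficients of $g_B/\delta$ and $z_Q$ are $O(1/\delta)$. After rounding, they fit in words.

Let $Q$ be an internal node of $T(B,\delta)$, and let $Q'$ be a child of $Q$. Write $z_Q$ in the local coordinates of $Q'$, round its coefficients down, and subtract the result from $z_{Q'}$. Call this difference $e_{Q'}$. The change of coordinates depends only on which child $Q'$ is. Thus $z_{Q'}$ can be recovered from $z_Q$ and $e_{Q'}$ without knowing the size or position of $B$.

We have $\lambda(Q)>\delta$ and $\lambda(Q')\le C_0\lambda(Q)$. Applying (5) to both $Q$ and $Q'$, and then using (F1), shows that the coefficients of $e_{Q'}$ are integers of magnitude $O(\lambda(Q)/\delta)$.

The *code* of $B$ describes the nodes of $T(B,\delta)$ in preorder. Each node contributes one bit that says whether it is internal. An internal node also contributes the coefficients of $e_{Q'}$ for all its children. An integer $e$ is written with $O(1+\log(1+|e|))$ bits: its sign, its length in unary, and its binary digits. By Lemma 5 with $m=\Delta/\delta$, the code has length at most

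$$C_1(\Delta/\delta)^\theta=C_12^{dh},$$

where $C_1\ge1$ depends only on $d$, and not on $h$ or $L$. Writing a code takes time proportional to its length, so all codes are written in $O(M2^{dh})=O(N)$ time.

We choose $h$ to be the largest integer with $C_12^{dh}\le dL/2$. For $L\ge L_0$, this gives $0\le h\le L$, $2^{dh}=\Theta(L)$ and $M=\Theta(N/L)$. Pad each code on the right to $dL/2$ bits, and regard it as an integer less than $\sqrt N$. The padding causes no ambiguity, because a code can be parsed from left to right without knowing its length. Two blocks with the same code have, in local coordinates, the same tree and the same polynomials $z_Q$.

Every tree $T(B,\delta)$ has height at most $D=\lceil\log(C_0\Delta/\delta)\rceil$. We build one table, shared by all blocks. It has a row for each of the $\sqrt N$ possible codes, and a column for each of the $2^{dD}=O(L^{d+1})$ cells lying $D$ levels below a block. An entry holds $s_B/s_Q$ and $z_Q$, where $Q$ is the leaf that contains the cell. We fill a row when its code first occurs, and leave unused rows blank. The size of the table, in words, and the time to fill it are $O(\sqrt N L^{d+1})=O(N/L)$.

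We keep only the index of Lemma 6, the table, and a record for each block $B$. The record holds $1/s_B$, the code of $B$, and the polynomial $\bar g_B$ obtained by rounding the coefficients of $g_B$ to multiples of $\delta$. A query proceeds as follows.

Evaluate$(q)$

1. Find the block $B$ containing $q$, and the local coordinates $x$ of $q$ in $B$.
2. Read $s_B/s_Q$ and $z_Q$ from the row given by the code of $B$ and the column given by $\lfloor2^Dx\rfloor$.
3. Let $x'$ be the coordinatewise fractional part of $(s_B/s_Q)\,x$.
4. **return** $\bar g_B(x)+\delta z_Q(x')$

By (5), the error is $O(\delta)$. We have proved the following.

**Lemma 7** *If $S\subset U$ has total weight at most 1, then in $O(n+N)$ time one can build a structure of $O(N/L)$ words that returns $\mathrm{w}(q)\pm O(\delta)$ for any $q\in U$ in $O(1)$ time.*

### 4.4 Arbitrary Points and Relative Error

It remains to handle unbounded points and queries. For both we use the inversion $x^*=x/|x|^2$.

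**Lemma 8** *The bounds of Lemma 7 hold for queries with $|q|\le1$ and any $S\subset\mathbb{R}^d$ with $\sum_ia_i\le1$ and $\sum_ia_i|p_i|\le1$.*

*Proof.* The map $x\mapsto x/8+(1/2,\ldots,1/2)$ sends the queries and the points with $|p_i|\le2$ into $U$. Lemma 7 handles these points.

For a point with $|p|>2$, we have $|p^*|<1/2$ and

$$|q-p|=|p|\,G(q,p^*),\qquad\text{where } G(x,y)=\sqrt{1-2x\cdot y+|x|^2|y|^2}.$$

If $|x|\le6/5$ and $|y|\le5/8$, the radicand is at least $(1-|x||y|)^2\ge1/16$. On this region, $G$ and its derivatives of order $k$ are therefore $O(1)$.

Take a grid of side $r=2^{-L/4}$. For $L\ge L_0$, we have $r\sqrt d\le1/8$. Let $X$ be a grid cube meeting the unit ball, and let $Y$ be a grid cube meeting the ball of radius $1/2$. Then $X\times Y$ lies in the region above, and the Taylor polynomial of $G$ at its center has error $O(r^k)=O(\delta)$.

Distribute the points $p_i^*$ with $|p_i|>2$ among the cubes $Y$, giving them weights $a_i|p_i|$, and compute the moments of each $Y$. These weights sum to at most 1. For each $X$, summing the Taylor polynomials against the moments gives a polynomial that is $O(1)$ on $X$ and is within $O(\delta)$ of the contribution of these points. The time is $O(n+r^{-2d})=O(n+\sqrt N)$. We round the local coefficients to multiples of $\delta$ and store them in an array of $O(r^{-d})=O(N^{1/4})$ words. □

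For a general input, we compute and store the $d+2$ real numbers

$$W=\sum_ia_i,\qquad c=\frac1W\sum_ia_ip_i,\qquad R=\frac1W\sum_ia_i\|p_i-c\|_1 .$$

If $R=0$, then $\mathrm{w}(q)=W|q-c|$ and nothing else is needed. Otherwise we translate and rescale so that $W=1$, $c=0$ and $R=1$. Then $1/\sqrt d\le\mathrm{w}(0)\le1$. Convexity of the norm gives $\mathrm{w}(q)\ge|q|$, so $\mathrm{w}(0)\le\mathrm{w}(q)+|q|\le2\mathrm{w}(q)$. Hence

$$\max\Bigl\{|q|,\frac1{2\sqrt d}\Bigr\}\le\mathrm{w}(q)\le1+|q|. \tag{6}$$

Queries with $|q|\le1$ are answered by Lemma 8. For $|q|>1$, we use the identity $|q-p|=|q|\,|p|\,|q^*-p^*|$, valid for $p\ne0$. It gives

$$\mathrm{w}(q)=|q|\Bigl(a_0+\sum_{p_i\ne0}a_i|p_i|\,|q^*-p_i^*|\Bigr),$$

where $a_0$ is the total weight at the origin. We store $a_0$ to within $\delta$. The points $p_i^*$ with weights $a_i|p_i|$ satisfy the hypotheses of Lemma 8, because $|p_i|\,|p_i^*|=1$. Since $|q^*|<1$, a second copy of that structure approximates the sum.

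In both cases the error is $O(\delta\max\{1,|q|\})$, which by (6) is $O(\delta\,\mathrm{w}(q))$. We take the least admissible $L$ for which this bound is at most $\epsilon\,\mathrm{w}(q)$. Then $L=\Theta(\log(1/\epsilon))$ and $N=\Theta(\epsilon^{-\theta})$, and the $O(N/L)$ words occupy $O(N)$ bits. This proves our main result.

**Theorem 9** *Fix $d\ge1$, and work in the model of Section 2. Given $n$ positively weighted points in $\mathbb{R}^d$ and $0<\epsilon\le1/2$, a deterministic algorithm using $O(n+\epsilon^{-d/(d+1)})$ time and working space builds a structure consisting of $O(\epsilon^{-d/(d+1)})$ bits and $d+2$ real numbers. For every $q\in\mathbb{R}^d$, a value $\mathrm{w}_\epsilon(q)$ satisfying (2) can be computed from this structure alone in $O(1)$ worst-case time.*

If the coordinates and weights are integers of $\beta$ bits, then $W$, $W^2R$ and the coordinates of $Wc$ are integers of $O(\beta+\log n)$ bits. The whole structure then takes $O(\epsilon^{-d/(d+1)}+\beta+\log n)$ bits.

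A query takes $O(1)$ floors, all of numbers of magnitude $\epsilon^{-O(1)}$. Replacing each by a binary search gives a query time of $O(\log(1/\epsilon))$ without the floor function.

## 5 Lower Bounds

Preprocessing requires $\Omega(n)$ time, since a single unread point can change $\mathrm{w}(q)$ by an arbitrary factor. To bound the space and the query time, we construct inputs from which approximate queries recover many independent bits.

Let $u=(1,0,\ldots,0)$, and consider the multiset with $\binom ki$ copies of $iu$ for $0\le i\le k$. Let $E_1$ consist of the copies with $i$ even, and $E_0$ of those with $i$ odd. Each has $2^{k-1}$ points, and their cost functions differ by

$$\psi(x)=\sum_{i=0}^k(-1)^i\binom ki|x-iu| .$$

Since $\sum_i(-1)^i\binom ki(i-1)=0$, we have $\psi(u)=2$. The function $\psi$ is a finite difference of order $k$, so (F3) gives $|\psi(x)|=O(|x|^{1-k})$ for $|x|\ge2k$. As $k-1>d$, there is a positive integer $\Gamma=\Gamma(d)$ such that

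$$\sum_{v\in\mathbb{Z}^d\setminus\{0\}}|\psi(u+\Gamma v)|\le1/2 .$$

Let $K$ be a positive integer with $n_0=2^{k-1}K^d\le n$, and put $t=\lfloor n/n_0\rfloor$. Let $\sigma$ assign a bit $\sigma_v$ to each $v\in\{0,\ldots,K-1\}^d$. The multiset $S_\sigma$ has $t$ copies of $\Gamma v+E_{\sigma_v}$ for each $v$, and its remaining $n-tn_0$ points are at the origin. All weights are 1.

Write $\mathrm{w}^\sigma$ for the cost function of $S_\sigma$, and $\mathrm{w}^0$ for that of the all-zero assignment. Then $\mathrm{w}^\sigma(x)-\mathrm{w}^0(x)=t\sum_v\sigma_v\psi(x-\Gamma v)$. At the point $q_v=\Gamma v+u$, we get

$$\bigl|\mathrm{w}^\sigma(q_v)-\mathrm{w}^0(q_v)-2t\sigma_v\bigr|\le t/2 . \tag{7}$$

All distances from $q_v$ to points of $S_\sigma$ are $O(K)$, and $n<2tn_0$. Hence $\mathrm{w}^\sigma(q_v)\le C_2tK^{d+1}$ for a constant $C_2=C_2(d)$.

**Theorem 10** *Suppose that $\nu=\min\{n,\epsilon^{-d/(d+1)}\}$ exceeds a sufficiently large constant depending on $d$. The following hold for multisets of $n$ unit-weight points with integer coordinates of magnitude $O(\epsilon^{-1/(d+1)})$.*

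*(a) Any structure stored as a bit string that satisfies (2) for each fixed query with probability at least $2/3$ needs $\Omega(\nu)$ bits in the worst case.*

*(b) If, for each input, all queries are answered within (2) by an algebraic computation tree, then some such tree has depth $\Omega(\log\nu)$.*

*Proof.* Take the largest $K$ with $2^{k-1}K^d\le n$ and $C_2\epsilon K^{d+1}\le1/8$. Then $K^d=\Theta(\nu)$, and an answer at $q_v$ satisfying (2) has error at most $t/8$.

(a) By (7), comparing such an answer with $\mathrm{w}^0(q_v)+t$ reveals $\sigma_v$. Choose $\sigma$ uniformly at random, and condition on the stored string and the random bits of the algorithm. By Fano's inequality, each $\sigma_v$ has conditional entropy at most $H_2(1/3)<1$, where $H_2$ is the binary entropy function. The conditional entropy of $\sigma$ is thus at most $H_2(1/3)K^d$. Since the random bits are independent of $\sigma$, the string must carry at least $(1-H_2(1/3))K^d$ bits.

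(b) Let $\sigma_v$ be the parity of the first coordinate of $v$. Given $\xi\in\mathbb{R}$, run the trees for $S_\sigma$ and $S_0$ on the query $\xi u$, and accept if the first answer exceeds the second by more than $t$. By (7), for $0\le i<K$, the number $\Gamma i+1$ is accepted exactly when $i$ is odd. The accepted set therefore has at least $\lfloor K/2\rfloor$ connected components. Ben-Or [5] proved that an algebraic computation tree, with square roots allowed, that accepts a subset of $\mathbb{R}$ with $m$ components has depth $\Omega(\log m)-O(1)$. So one of the two trees has depth $\Omega(\log K)$. □

On these inputs, Theorem 9 uses $O(\epsilon^{-d/(d+1)}+\log n)$ bits in total. For $n\ge\epsilon^{-d/(d+1)}$, its space is therefore optimal up to a constant factor and an additive $O(\log n)$.

## 6 Applications

Throughout this section $d$ is fixed, the weights are positive, $0<\epsilon\le1/2$, and the model is that of Section 2.

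### 6.1 Medoids and Obnoxious Facility Location

Suppose that the facility must be placed at one of $m$ given sites. We build the structure of Theorem 9 with accuracy $\epsilon/3$ and query every site. Since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, the smallest and largest answers identify nearly optimal sites.

**Theorem 11** *Among $m$ given sites, one whose cost is at most $1+\epsilon$ times the minimum, and one whose cost is at least $1-\epsilon$ times the maximum, can be found deterministically in $O(n+m+\epsilon^{-d/(d+1)})$ time.*

Taking the sites to be $S$ gives an approximate *medoid*, in $O(n)$ time when $\epsilon\ge n^{-1-1/d}$. The *obnoxious facility location problem* asks for the maximum of $\mathrm{w}$ over a bounded polyhedron with $m$ vertices. As $\mathrm{w}$ is convex, the maximum is attained at a vertex, so Theorem 11 applies to this problem too.

### 6.2 The Fermat-Weber Problem, With and Without Constraints

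For continuous problems we use ternary search with inexact values. A similar routine appears in [11].

**Lemma 12** *Let $\phi$ be a convex function from a bounded closed interval $I$ to $[0,Y]$ that attains its minimum. Suppose that $\phi$ can be evaluated with additive error at most $\eta$, where $0<\eta\le Y$. Then one can make $O(1+\log(Y/\eta))$ evaluations so that the smallest value returned is within $3\eta$ of $\min\phi$.*

*Proof.* Evaluate $\phi$ at the points $x_1<x_2$ that cut the current interval into thirds. Discard the outer third adjacent to the point with the larger returned value, breaking ties arbitrarily. Stop when the length is at most $(\eta/Y)|I|$, and evaluate both endpoints. Fix a minimizer $\hat x$. It suffices to show that $\phi\le\phi(\hat x)+2\eta$ at some evaluated point.

Suppose that $\hat x$ is discarded at some step, say with $\hat x>x_2$. Then $\phi(x_1)-\phi(x_2)\le2\eta$ and $\hat x-x_2\le x_2-x_1$. Convexity gives $\phi(x_2)-\phi(\hat x)\le2\eta$.

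Otherwise, one endpoint $x$ of the final interval lies between $\hat x$ and the end of $I$ farther from $\hat x$. Convexity gives $\phi(x)-\phi(\hat x)\le2Y|x-\hat x|/|I|\le2\eta$. □

Let $Z\subseteq\mathbb{R}^d$ be a nonempty closed set defined by $O(1)$ linear inequalities. For example, $Z$ may be a simplex or all of $\mathbb{R}^d$. Work in the normalized coordinates of Section 4.4. In constant time, find the point $x_0\in Z$ nearest the origin, and put $V=1+|x_0|$.

By (6), the minimum $\mathrm{OPT}$ of $\mathrm{w}$ over $Z$ lies between $V/(4\sqrt d)$ and $V$, and it is attained in $Z'=Z\cap[-V,V]^d$. On $Z'$ we have $\mathrm{w}\le Y$, where $Y=2\sqrt d\,V$. A structure built with accuracy $\epsilon'=\epsilon/(8d(3^d+1))$ therefore has additive error at most $\eta=\epsilon'Y$ on $Z'$.

We nest $d$ searches, one for each coordinate. Once the earlier coordinates are fixed, the range of the next coordinate in $Z'$ is an interval that can be found in constant time. The minimum of $\mathrm{w}$ over the remaining coordinates is a convex function on this interval. We minimize it by Lemma 12, using the next search to evaluate it.

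By induction, a search with $i$ free coordinates returns a value within $3^i\eta$ of the true minimum, together with a point of $Z'$ at which the structure gave that value. The outermost search makes $O(\log^d(1/\epsilon))$ queries in total. Its point $p$ satisfies

$$\mathrm{w}(p)\le\mathrm{OPT}+(3^d+1)\eta\le(1+\epsilon)\,\mathrm{OPT}.$$

Since $\log^d(1/\epsilon)=O(\epsilon^{-d/(d+1)})$, we obtain the following.

**Theorem 13** *After $O(n+\epsilon^{-d/(d+1)})$ deterministic preprocessing, a $(1+\epsilon)$-approximate minimizer of $\mathrm{w}$ over any nonempty closed region defined by $O(1)$ linear inequalities can be found in $O(\log^d(1/\epsilon))$ time. In particular:*

*(a) A $(1+\epsilon)$-approximate Fermat-Weber point can be computed deterministically in $O(n+\epsilon^{-d/(d+1)})$ time.*

*(b) If the facility must lie in a region given as a union of $m$ simplices, not necessarily convex or connected, then the time is $O(n+\epsilon^{-d/(d+1)}+m\log^d(1/\epsilon))$.*

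## 7 Conclusions

For a static set of $n\ge\epsilon^{-d/(d+1)}$ points in fixed dimension, approximate sums of distances require no trade-off between preprocessing, space and query time. On a real RAM with the floor function, one structure achieves linear preprocessing, constant query time and, apart from $d+2$ normalizing numbers, an asymptotically optimal number of bits.

Two questions remain open. First, when $n$ is much smaller than $\epsilon^{-d/(d+1)}$, our structure can be larger than its input, and we do not know the best trade-off between space and query time in that range. Second, the range tree of [7] supports insertions and deletions, while our structure does not. It would be useful to know the least update time that is compatible with constant query time.
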